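# Asymptotically Exact Compensation of LuGre, Dahl and Maxwell-Slip Friction by Linear Position Feedback of Finite Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only position is measured, exact tracking under friction is usually obtained by adapting a postulated friction model, or by dominating friction with an infinite gain. We show that neither is necessary. We consider a system with one degree of freedom, of which we know only an interval containing the inertia and a bound on an incremental gain of the friction law. For every reference that is bounded together with three derivatives we construct a *linear* controller: a PID with filtered derivative, whose integral gain is a bounded function of two times. For every law obeying the bound, and every initial position and velocity, the tracking errors converge to zero in the mean. They converge in the ordinary sense for LuGre, Dahl, Maxwell-slip and Lipschitz static friction, and for their sums. The controller is not told which law is present, and no excitation is assumed. It uses a growing memory, a preview of the reference of length $O(\log^2t)$, and a vanishing perturbation of the reference. We also prove that no controller of finite gain achieves ordinary convergence on the whole class. Set-valued Coulomb friction is not covered.

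## I. Introduction

Friction limits the accuracy of servo mechanisms, and there is no agreement on how to describe it [2]. Besides static curves one finds the Dahl [3], LuGre [4], Maxwell-slip [5] and elasto-plastic [6] models, among many others. The classical adaptive compensators for dynamic friction, such as [7], [8], select one model and measure velocity.

Romero, Ortega, Fang and Bobtsov [1] removed the velocity measurement for the static law $\theta_1x_2+\theta_2\tanh(\vartheta x_2)$, with known $\vartheta$ and known inertia. They use an immersion and invariance observer, and state global tracking under an excitation condition. Their paper closes with two concerns: the method does not extend to dynamic friction, and the models of the control literature may not be those that matter in practice. Designs that need no friction model do exist, for instance sliding-mode observers [9], discontinuous output feedback [10] and the recent semiglobal RISE controller of [11]. They act on the sign of an error, hence with infinite gain. Whether a model or an infinite gain is the smaller price is currently disputed [12], [13].

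In this paper we show that both can be replaced by *memory*. The controller is

$$u(t)=-k_Pe(t)-k_D\nu(t)-\int_0^t\kappa(t,\tau)e(\tau)\,d\tau,\qquad |\kappa|\le 3k_I, \tag{1}$$

where $e$ is the position error relative to a vanishing perturbation of the reference, and $\nu$ is its derivative through a fixed first-order filter. The gains depend only on bounds for the inertia and for the incremental gain of the friction. The kernel $\kappa$ is computed from these bounds and the reference. For references bounded with three derivatives, Proposition 2 gives global tracking in the mean for all laws obeying the bound. It gives global asymptotic tracking for a subclass containing the LuGre, Dahl and Maxwell-slip models. Propositions 3 and 4 show that the first conclusion cannot be strengthened to the second, and that (1) cannot be finite dimensional. We know of no earlier controller of finite gain that is exact for such a class.

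Several ingredients are borrowed. The update of the feedforward term is that of iterative learning and repetitive control [14], [15], where the task repeats. Messner *et al.* [16] learn a feedforward term through an integral kernel, assuming that it has a representation with that kernel. Bin, Astolfi and Marconi [17] show that smooth finite-dimensional regulators cannot in general be exact under unstructured perturbations. The reuse of the closest past data appears in [18], and our segmentation of the reference was suggested by dictionary compression [19]. The estimates for stop operators are classical [20], [21].

Three obstacles separate these works from our problem. The reference need not repeat. The learning update requires the acceleration, whereas (1) must have a bounded kernel. Most importantly, friction has *no fading memory*. A Maxwell-slip contact remembers a reversal indefinitely, and an arbitrarily small velocity ripple can eventually move a LuGre state across a fixed part of its range. We therefore measure forces in total variation, over segments of increasing length.

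Section II describes the friction laws. Section III constructs the controller, and Section IV proves global tracking. Section V contains the negative results, and Section VI some concluding remarks.

## II. Problem Formulation and Friction Laws

### A. Model of the system

We consider

$$\dot x_1=x_2,\qquad m\dot x_2=u-F, \tag{2}$$

where only $x_1$ is measured. The inertia lies in a known compact interval of positive numbers. After division by its upper end, $m\in[\gamma,1]$ with $\gamma\in(0,1)$ known. The reference $r$ and its first three derivatives are bounded. We put $e_1=x_1-r$ and $e_2=x_2-\dot r$. For vectors, $|\cdot|$ is the 1-norm.

A *friction law*, together with its initial internal state, assigns causally a force $F$ to every motion with locally Lipschitz velocity. We require that closed-loop solutions exist locally and can be continued while $x$ is bounded. For the concrete laws below this follows from the usual Picard argument.

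**Definition 1.** A causal controller, mapping position records to locally bounded measurable inputs, has *finite gain* $K$ if any two records $x_1,x_1'$ give

$$|u(t)-u'(t)|\le K\Big(\sup_{[0,t]}|x_1-x_1'|+\int_0^t|x_1-x_1'|\Big),\qquad t\ge0 .$$

A PID with filtered derivative has finite gain. Sign functions, fractional powers, ideal differentiators and gains that grow without bound do not.

### B. Assumptions on the friction law

The assumptions compare two stretches of one motion. Given $t,s\ge0$ and a signal $v$, write $\Delta v(\tau)=v(t+\tau)-v(s+\tau)$. We suppose that $F=F_a+F_b$, with $F_a$ locally absolutely continuous, and define

$$V(t,s,T)=|\Delta F_a(0)|+\int_0^T\big(|\Delta\dot F_a|+|\Delta F_b|\big)d\tau .$$

One may think of $F_a$ as the elastic part and $F_b$ as the damping part. The splitting is not known to the designer.

**Assumption 1** (finite incremental gain). There are a *known* $L\ge1$ and an unknown $B$ such that, along every motion and for all $t,s,T\ge0$,

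$$|F(t)|\le B+L|x(t)|,\qquad V(t,s,T)\le B+L\int_0^T|\Delta x|\,d\tau. \tag{3}$$

The *stop* with threshold $\rho>0$ driven by a signal $v$ is the solution $z\in[-\rho,\rho]$ of $\dot z=\dot v-n$. Here $n\ge0$ if $z=\rho$, $n\le0$ if $z=-\rho$, and $n=0$ otherwise [20]. Almost everywhere $|\dot z|\le|\dot v|$.

**Assumption 2.** There are a nonincreasing function $\beta:[0,\infty)\to[0,\infty)$ tending to zero, a measure $\mu$ on $(0,\infty)$ with mass at most $L$ and finite first moment, and a measurable family of stops $z_\rho$ driven by $x_1$, such that

$$V(t,s,T)\le L\int_{-W}^T|\Delta x|\,d\tau+\beta\Big(\int_{t-W}^t|x_2|\Big)+\int|z_\rho(t)-z_\rho(s)|\,d\mu(\rho) \tag{4}$$

for $0\le W\le\min\{t,s\}$ and $T\ge0$. All these objects are unknown.

In words, after a long sliding path the contact remembers only its recent motion and its reversal points.

### C. Discussion about the assumptions

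Consider forces of the following types.

- **(M1)** $F=f_0(x_1,x_2)$, with $f_0$ globally Lipschitz.
- **(M2)** $F=\sigma_0z+\sigma_1\dot z$ and $\dot z=\psi(z,x_2)$, where $\sigma_0,\sigma_1\ge0$ and $z$ starts in a compact invariant interval $\mathcal Z$. The function $\psi$ is locally Lipschitz, nonincreasing in $z$, and $l$-Lipschitz in $x_2$ on $\mathcal Z\times\mathbb R$. The model is *strict* if, for some $c>0$, $\psi(z,v)+c|v|z$ is nonincreasing in $z$ for all $v$.
- **(M3)** $F=\int z_\rho\,d\mu_0(\rho)$, where the $z_\rho$ are stops driven by $x_1$, and $\mu_0\ge0$ has finite mass and first moment.

Type (M1) contains the law of [1], viscous friction, smoothed Stribeck curves, cogging and the gravity torque of a pendulum. Type (M3) is the Maxwell-slip model, with finitely or infinitely many elements. The LuGre model is a viscous term plus a strict (M2) term, with

$$\psi(z,v)=v-\frac{\sigma_0|v|}{g_S(v)}z,\qquad \mathcal Z=\Big[-\frac{F_S}{\sigma_0},\frac{F_S}{\sigma_0}\Big].$$

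Here $g_S$ may be any curve with values in $[F_C,F_S]\subset(0,\infty)$ for which $|v|/g_S(v)$ is globally Lipschitz, such as the usual Gaussian one. By the Dahl model we mean the case $\sigma_1=0$, $g_S\equiv F_C$.

**Lemma 1.** A finite sum of terms (M1) and (M2), plus a term (M3), satisfies Assumption 1. If all its (M2) terms are strict, it also satisfies Assumption 2. One may take for $L\ge1$ any upper bound on the sum of the corresponding numbers $\operatorname{Lip}f_0$, $2l(\sigma_0+\sigma_1)$ and $2\mu_0((0,\infty))$.

*Proof.* The estimates add, and (M1) is immediate with $F_a=0$. For (M2) put

$$a=\psi\big(z(s+\tau),x_2(t+\tau)\big)-\psi\big(z(t+\tau),x_2(t+\tau)\big),$$

and for a stop put $a=\Delta n$ and $l=1$. In both cases $a\,\Delta z\ge0$ and $|\Delta\dot z+a|\le l|\Delta x_2|$. Since $\Delta\dot z=0$ almost everywhere on $\{\Delta z=0\}$, we obtain almost everywhere

$$\tfrac{d}{d\tau}|\Delta z|+|a|\le l|\Delta x_2|. \tag{5}$$

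Hence $\int_0^T|\Delta\dot z|\le|\Delta z(0)|+2l\int_0^T|\Delta x_2|$. For (M3) take $F_a=F$ and integrate over $\rho$. This gives (3), and (4) with $\mu=2\mu_0$ and $\beta=0$.

For (M2) take $F_a=\sigma_0z$. Then

$$V\le(2\sigma_0+\sigma_1)|\Delta z(0)|+2l(\sigma_0+\sigma_1)\int_0^T|\Delta x_2|,$$

and (3) follows. In the strict case $|a|\ge c|x_2(t+\tau)||\Delta z|$, so (5) yields

$$|\Delta z(0)|\le|\mathcal Z|\exp\Big(-c\int_{t-W}^t|x_2|\Big)+l\int_{-W}^0|\Delta x_2| .$$

This gives (4). ∎

## III. Linear Friction Compensator

At a given resolution, a reference with bounded derivatives displays only finitely many patterns of a given length. Eventually, therefore, every pattern has occurred many times before. The controller averages the inputs used on those occasions, and corrects them with the errors they produced.

### A. Segmentation of the reference

Let $\chi(t)=\sin^4(\pi t)$. For integer $k\ge0$, let $\varsigma_k=1$ if $\int_k^{k+1}\dot r\dot\chi\ge0$, and $\varsigma_k=-1$ otherwise. Let $S_\rho$ be the stop with threshold $\rho$ driven by $r$, with $S_\rho(0)=0$.

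For $j\ge1$ let $\ell_j$ be the largest power of two not exceeding $j$. A *$j$-cell* is an interval $J=[s,s+\ell_j)$, with $s$ a nonnegative multiple of $\ell_j$. Thus a $(j+1)$-cell consists of two $j$-cells if $j+1$ is a power of two, and of one otherwise. The *window* of $J$ is $J^+=[s-2\ell_j,s+\ell_j)$. If $s\ge2\ell_j$, the *label* of $J$ is the list of the following integers:

- $\lfloor j^2r^{(k)}(s+i/j^2)\rfloor$, for $k=0,1,2$ and integers $i$ with $s+i/j^2\in J^+$;
- $\varsigma_{s+i}$, for integers $i$ with $s+i\in J^+$;
- $\lfloor jS_{i/j}(s)\rfloor$, for $i=1,\dots,j^2$.

For each $j$ there are finitely many labels.

Put $N_j=2^jN$, with $N$ a positive integer. We define sets $G_1\supset G_2\supset\cdots$, starting from $G_1=[0,\infty)$. The *records* of a label are the first $N_j$ $j$-cells in $G_j$ that carry it, or all of them if there are fewer. The set $G_{j+1}$ is the union of the $(j+1)$-cells $I$ with two properties:

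- **(G1)** every real number within distance $4j$ of $I$ belongs to $G_j$;
- **(G2)** the label of each $j$-cell in $I$ has $N_j$ records, all ending at least $4j$ before $I$ starts.

The *level* of $t$ is $\lambda(t)=\max\{j:t\in G_j\}$. It is at most $1+\log_2(1+t)$, because $t\in G_{j+1}$ implies $t\ge N_j$. The $j$-cells forming $G_j\setminus G_{j+1}$ are the *blocks* of level $j$. The blocks partition $[0,\infty)$, and we number them $I_n=[t_n,t_{n+1})$. Finally, we define the perturbed reference

$$\bar r(t)=r(t)+\varsigma_{\lfloor t\rfloor}\lambda(t)^{-1/2}\chi(t). \tag{6}$$

It is bounded with three derivatives, since $\lambda$ changes only at integers, where $\chi$ vanishes to fourth order.

**Lemma 2.**

(a) $\lambda(t)\to\infty$, and every record among the $j$-cells is a block of level $j$.

(b) If $\lambda(t)=j\ge2$ and $|t'-t|\le4(j-1)$, then $|\lambda(t')-j|\le1$.

(c) Let $[s,s+\ell_j)$ be a $j$-cell in a block of level $j+1$. Let $[s_i,s_i+\ell_j)$ be a record of its label, and let $s'\in[s_i-j^{-2},s_i]$. Uniformly in these choices,

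$$\sum_{k=0}^2\int_{-\ell_j}^{\ell_j}|\bar r^{(k)}(s+\tau)-\bar r^{(k)}(s'+\tau)|\,d\tau=O(j^{-1/2}).$$

(d) For the same cells, $\int_{s-\ell_j}^s|\dot{\bar r}|\ge c_0\sqrt j$, with an absolute constant $c_0>0$.

*Proof.* (a) Suppose $G_j$ contains all large $t$. Each of the finitely many labels either stops occurring or acquires $N_j$ records. Hence $G_{j+1}$ contains all large $t$. A $(j+1)$-cell containing a record violates (G2), which gives the second claim.

(b) By (G1), $t'\in G_{j-1}$. Also by (G1), $t'\in G_{j+2}$ would imply $t\in G_{j+1}$.

(c) Let $j\ge2$. Equality of labels makes $r,\dot r,\ddot r$ agree on the two windows up to $O(j^{-2})$, and makes the signs agree. By (b), the levels on both windows lie in $[j-1,j+2]$. The amplitudes in (6) therefore differ by $O(j^{-3/2})$. Replacing $s_i$ by $s'$ costs another $O(j^{-2})$. The interval of integration has length at most $2j$.

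(d) The choice of $\varsigma_k$ gives

$$\max|\dot\chi|\int_k^{k+1}|\dot{\bar r}|\ge\varsigma_k\int_k^{k+1}\dot{\bar r}\dot\chi\ge\lambda(k)^{-1/2}\int_0^1\dot\chi^2 .$$

Sum over $\ell_j>j/2$ unit intervals, on which $\lambda\le j+2$. ∎

### B. Proposed tracking controller

Take $\delta\in(0,1)$ and $\omega\ge1$, and set

$$k_D=\omega,\qquad k_P=\delta\omega^2,\qquad k_I=\delta^3\omega^3,\qquad k_F=\omega/\delta .$$

With $e=x_1-\bar r$ and $\zeta(0)=\xi(0)=0$, define the PID signal

$$y=k_Pe+k_D\nu+k_I\xi,\qquad \nu=\dot\zeta=k_F(e-\zeta),\qquad \dot\xi=e-\xi/\lambda(t). \tag{7}$$

Fix a smooth probability density $\varphi$ supported in $[0,1]$, and put $\varphi_j(\sigma)=j^2\varphi(j^2\sigma)$. Suppose that $t$ has level $j+1$ and lies in the $j$-cell $[s,s+\ell_j)$. Let the records of its label start at $s_1,\dots,s_{N_j}$, and define

$$p(t,\tau)=\frac1{N_j}\sum_{i=1}^{N_j}\varphi_j(s_i+t-s-\tau),\qquad (\Pi v)(t)=\int_0^t p(t,\tau)v(\tau)\,d\tau .$$

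On blocks of level one put $p=0$. Thus $(\Pi v)(s+\tau)$ is an average of $v(s'+\tau)$ over the times $s'$ of Lemma 2(c). The control law is

$$u=w-y,\qquad w(t)=\int_0^t\big[p(t,\tau)(w-\gamma y)(\tau)-\gamma\,\partial_\tau^2p(t,\tau)\,e(\tau)\big]d\tau. \tag{8}$$

It uses no velocity. The support of $p(t,\cdot)$ lies in $[1,t-4]$, so integration by parts gives

$$w=\Pi\big[w-\gamma(\ddot e+y)\big]. \tag{9}$$

**Proposition 1.** If $N$ exceeds a constant depending only on $\delta$ and $\varphi$, the controller (6)–(8) has the form (1), with $|\kappa|\le3k_I$. In particular it has finite gain. The value $\bar r(t)$ and the function $\kappa(t,\cdot)$ depend on $r$ only through its restriction to $[0,\,t+O(\log^2(2+t))]$.

*Proof.* Consider the Markov chain with $\tau_0=t$ in which $\tau_{k+1}$ has density $p(\tau_k,\cdot)$. It ends on reaching level one, after at most $t/4$ steps. Iterating (9) gives

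$$w(t)=-\gamma\int_0^tR(t,\tau)(\ddot e+y)(\tau)\,d\tau,\qquad R(t,\tau)=\mathbb E\sum_{k\ge0}p(\tau_k,\tau).$$

Let $Q(t,\tau)=\exp(-\int_\tau^t1/\lambda)$ for $\tau\le t$, and $Q=0$ otherwise. Solving (7) and integrating by parts, we obtain (1) with

$$\begin{aligned}\kappa(t,\tau)={}&k_I\Big[Q(t,\tau)+\gamma\,\mathbb E\sum_{k\ge1}Q(\tau_k,\tau)\Big]\\&+\gamma\Big[\partial_\tau^2R+(k_P+k_Dk_F)R-k_Dk_F^2\int_\tau^te^{-k_F(\sigma-\tau)}R(t,\sigma)\,d\sigma\Big].\end{aligned}$$

By Lemma 2(b), a block of level $j+1$ is preceded by one of length at most $j+2\le4j$. By (G2), each step of the chain therefore jumps over a whole block, on which $\int1/\lambda\ge\frac12$. The first bracket is consequently at most $\sum_{i\ge0}e^{-i/2}<2.6$.

A given record enters $p(\tau_k,\cdot)$ for at most one $k$. Indeed, after such a step the chain lies before the end of the last record of that label, and all cells that use these records come later. Moreover, only the blocks meeting $(\tau,\tau+1)$ can contribute as records at the point $\tau$, and there are at most two of them. Hence

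$$|R|,\ |\partial^2_\tau R|\le2\|\varphi\|_{C^2}\sup_j j^6/N_j=O(1/N).$$

Since $1+k_P+2k_Dk_F\le4\delta^{-4}k_I$, the second bracket is at most $0.4k_I$ in absolute value for large $N$.

Finally, $G_{j+1}\cap[0,t]$ is determined by $G_j$ and $r$ up to time $t+5j+1$. By induction it is determined by $r$ up to $t+O(j^2)$. Only $j=O(\log(2+t))$ is relevant. ∎

## IV. Global Tracking

### A. Main result

**Proposition 2.** For every $\gamma\in(0,1)$ there are $\delta\in(0,1)$ and $\Lambda_0\ge1$ with the following property. Let $r$ be bounded with three derivatives, let $\omega\ge\Lambda_0^2L$, and consider (2) in closed loop with (6)–(8). For every $m\in[\gamma,1]$, every law satisfying Assumption 1 and every $x(0)\in\mathbb R^2$:

(i) the signals $x,u,w,\xi,\zeta$ exist and are bounded on $[0,\infty)$;

(ii) the tracking errors satisfy

$$\sup_{T>0}\ \limsup_{t\to\infty}\int_t^{t+T}(|e_1|+|e_2|)<\infty,\qquad\text{hence}\qquad \lim_{T\to\infty}\frac1T\int_0^T(|e_1|+|e_2|)=0;$$

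(iii) if Assumption 2 also holds, then

$$\lim_{t\to\infty}e_1(t)=\lim_{t\to\infty}e_2(t)=0,\qquad \lim_{t\to\infty}\int_t^{t+1}|u-F-m\ddot r|=0,$$

and the speed estimate $\hat x_2=\dot{\bar r}+\nu$ satisfies $\hat x_2-x_2\to0$.

In the proof $\Lambda=\sqrt{\omega/L}\ge\Lambda_0$. The letter $C$ denotes constants that depend *only on $\gamma$*, and $\Lambda_0$ is increased finitely many times in terms of them. Terms $O(\cdot)$ and $o(1)$ may also depend on the gains, the reference, the law and the solution.

### B. Error equations

Define

$$f=F+m\ddot{\bar r},\qquad g=w-f,\qquad h=g-\gamma(\ddot e+y).$$

Thus $g$ is the uncompensated force. By (2) and (8), $m\ddot e+y=g$. Together with (9), this gives

$$h=\Big(1-\frac\gamma m\Big)g+\Big(\frac\gamma m-\gamma\Big)y,\qquad g=\Pi h+(\Pi f-f). \tag{10}$$

The two coefficients in $h$ are nonnegative, and their sum is $1-\gamma$.

Put $X=\operatorname{col}(\omega^2\xi,\omega e,\dot e,\nu)$ and $q=X_1/\lambda$. Then

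$$\dot X=\omega AX+bg-\iota q,\qquad y=\omega(\delta^3X_1+\delta X_2+X_4), \tag{11}$$

where

$$A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\-\delta^3/m&-\delta/m&0&-1/m\\0&0&1/\delta&-1/\delta\end{bmatrix},\qquad b=\begin{bmatrix}0\\0\\1/m\\0\end{bmatrix},\qquad \iota=\begin{bmatrix}1\\0\\0\\0\end{bmatrix}.$$

We treat $q$ as a second input. Let $H$ be the impulse response from $g$ to $y$ for $\omega=1$. For general $\omega$ it is $\omega H(\omega t)$.

**Lemma 3.** There are $\delta\in(0,1)$ and $\alpha_0>0$, depending only on $\gamma$, such that for all $m\in[\gamma,1]$

$$\|e^{At}\|\le Ce^{-2\alpha_0t},\qquad\int_0^\infty|H(t)|e^{\alpha_0t}dt\le1+\gamma .$$

*Proof.* The eigenvalues of $A$ are the roots of

$$P(s)=ms^3(1+\delta s)+s^2+(\delta s+\delta^3)(1+\delta s).$$

Substitute $s=\sigma/\delta$, $\sigma$, $\delta\sigma$ and $\delta^2\sigma$ in turn, and let $\delta\to0$. The leading terms are

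$$\delta^{-3}m\sigma^3(1+\sigma),\qquad\sigma^2(m\sigma+1),\qquad\delta^2\sigma(\sigma+1),\qquad\delta^3(\sigma+1).$$

So, uniformly in $m$, there are four simple real roots $a_1\sim-1/\delta$, $a_2\sim-1/m$, $a_3\sim-\delta$ and $a_4\sim-\delta^2$. Also $P'(a_1)\sim-m\delta^{-2}$, $P'(a_3)\sim-\delta$ and $P'(a_4)\sim\delta$.

The Laplace transform of $H$ is $1-ms^3(1+\delta s)/P(s)$. Hence

$$H(t)=\sum_ic_i|a_i|e^{a_it},\qquad c_i=\frac{ma_i^2(1+\delta a_i)}{P'(a_i)},\qquad\sum_ic_i=1 .$$

The asymptotics give $c_1,c_3,c_4\to0$. Fix $\delta$ so that $\sum|c_i|\le1+\gamma/2$ for all $m$, and then take $\alpha_0$ small. ∎

From now on $\delta$ is fixed, and we write

$$\alpha=\alpha_0\omega,\qquad\theta=(1-\gamma)(1+\gamma)<1 .$$

For large $\Lambda_0$ we have $\Lambda e^{-\alpha}\le1$, since $\alpha\ge\alpha_0\Lambda^2$.

### C. Estimates on one block

Let $I=[a,a')$ have length at least one. For an integrable function $v$ on $I$ define

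$$\|v\|_I=\inf\Big\{\int_I\varpi\,d|\eta|+\int_I\varpi|v_b|\,dt\Big\},\qquad\varpi(t)=1+\Lambda e^{-\alpha(a'-t)} .$$

The infimum is over all representations $v(t)=\eta([a,t])+v_b(t)$, where $\eta$ is a finite signed measure on $I$. So $v$ is written as a superposition of steps plus an integrable part. The weight penalizes errors near the end of a block, which are the ones passed on to the next block.

We have $1\le\varpi\le2\Lambda$, $\varpi(a)\le2$ and $\varpi(t+\sigma)\le e^{\alpha\sigma}\varpi(t)$ for $\sigma\ge0$. Two properties follow.

- **(N1)** A delay by $\sigma$, filled with zero on the left and truncated on the right, increases the norm by at most the factor $e^{\alpha\sigma}$. Hence causal convolution with a kernel $k$ has norm at most $\int|k(\sigma)|e^{\alpha\sigma}d\sigma$.
- **(N2)** If $I$ consists of consecutive halves $I',I''$ of length at least one, then $\|v\|_I\le3\|v\|_{I'}+\|v\|_{I''}$. Indeed, the weight of $I$ does not exceed the weights of its halves. The steps of $I'$ are cancelled by one step at the midpoint, where $\varpi\le2$.

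Put

$$Z_n=|X(t_n)|,\qquad Y_n=Z_n+\|g\|_{I_n},\qquad E_n=\int_{I_n}(|e|+|\dot e|+|q|).$$

**Lemma 4.** For large $\Lambda_0$, every block satisfies

$$E_n\le\frac C\omega Y_n,\qquad\sup_{I_n}|X|\le CY_n,\qquad Z_{n+1}\le\frac C\Lambda Y_n, \tag{12}$$

$$\|h\|_{I_n}\le\theta Y_n+CZ_n+C\Lambda E_n. \tag{13}$$

*Proof.* Let $\Phi(t)=e^{\omega At}$, so that $\|\Phi(t)\|\le Ce^{-2\alpha t}$. Since $A\iota=-\delta^3b$, the response of $X$ to a unit step in $g$ is

$$\frac{\iota-\Phi(t)\iota}{\delta^3\omega}. \tag{14}$$

It is bounded by $C/\omega$, and all its components except the first decay like $\Phi$.

Take a nearly optimal representation of $g$ on $I_n$. By (11), $X$ is the sum of the responses to $X(t_n)$, to the steps, to $g_b$ and to $q$. Integration gives

$$\int_{I_n}(|X_2|+|X_3|)\le\frac C\omega(Y_n+E_n),\qquad\int_{I_n}|X_1|\le\frac C\omega|I_n|(Y_n+E_n).$$

On $I_n$ we have $|I_n|\le\lambda$. Hence $E_n\le(C/\omega)(Y_n+E_n)$, which gives the first bound in (12). The same decomposition gives the second.

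At time $t_{n+1}$ the four responses are bounded respectively by

$$Ce^{-\alpha}Z_n,\qquad \frac C\omega Y_n,\qquad C\int_{I_n}e^{-\alpha(t_{n+1}-t)}|g_b|\,dt,\qquad CE_n .$$

Each is at most $CY_n/\Lambda$, the third by the choice of $\varpi$. This completes (12).

By (10), (N1) and Lemma 3, the part of $h$ due to $g$ has norm at most $\theta\|g\|_{I_n}$. The part due to $X(t_n)$ is bounded by $C\omega e^{-2\alpha(t-t_n)}Z_n$. Its norm is at most $CZ_n$, because $\varpi(t)\le2e^{\alpha(t-t_n)}$. The part due to $q$ has $L^1$ norm at most $CE_n$, and $\varpi\le2\Lambda$. ∎

The next lemma deals with the memory that sliding does not erase.

**Lemma 5.** We have $|S_\rho-S_{\rho'}|\le|\rho-\rho'|$. If $z_\rho$ is any stop with threshold $\rho$ driven by $x_1$, then

$$\limsup_{t,s\to\infty}|(z_\rho-S_\rho)(t)-(z_\rho-S_\rho)(s)|\le4\limsup_{t\to\infty}|e_1(t)| .$$

*Proof.* Take two stops $z,z'$, with thresholds $\rho,\rho'$ and inputs $v,v'$. Let $D=(v-z)-(v'-z')$, so that $\dot D=n-n'$. If $D>|\rho-\rho'|+|v-v'|$, then $z<z'-|\rho-\rho'|$. This forces $z<\rho$ and $z'>-\rho'$, so $\dot D\le0$. By symmetry, $|D|$ does not increase while it exceeds $|\rho-\rho'|+|v-v'|$. The case $v=v'=r$ gives the first claim.

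Now take $\rho=\rho'$, $v=x_1$, $v'=r$ and $\epsilon>\limsup|e_1|$. Either $D$ eventually stays in $[-\epsilon,\epsilon]$, or it is eventually monotone and converges. In both cases its oscillation at infinity is at most $2\epsilon$. Since $z_\rho-S_\rho=e_1-D$, the second claim follows. ∎

### D. Proof of Proposition 2

*Step 1: boundedness.* Let $\|\cdot\|_\infty$ be the essential supremum over a compact interval $[0,T]$ of existence. From (11) and $|q|\le|X|$ we get, for large $\Lambda_0$,

$$\|X\|_\infty\le C|X(0)|+\frac C\omega\|g\|_\infty .$$

By (10) and Lemma 3,

$$\|h\|_\infty\le\theta\|g\|_\infty+C\|X\|_\infty+C\omega|X(0)| .$$

By (3), $\|f\|_\infty\le L\|X\|_\infty+O(1)$. The operator $\Pi$ is causal and does not increase the supremum. Therefore (10) gives

$$\|g\|_\infty\le(\theta+C\Lambda^{-2})\|g\|_\infty+O(1),$$

uniformly in $T$. For large $\Lambda_0$ the coefficient is less than one. So $g,X,h,f$ and $w=g+f$ are bounded, which proves (i).

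*Step 2: a recursion between blocks.* Let $n$ be large, and let $I_n$ have level $j+1$. Let $\mathcal R_n$ be the set of indices of the records that it uses. These are blocks of level $j$.

Consider the windows of these records and of the $j$-cells of $I_n$. By Lemma 2(b), each window meets at most five blocks, all of level at least $j-1$ and of index at most $n$. Let $\hat Y_n$ be the maximum of $Y_k$ over all these blocks. They include $I_{n-1}$ and the predecessor of each record, and their smallest index tends to infinity with $n$.

Fix a $j$-cell $J=[s,s+\ell_j)\subset I_n$. On $J$, the signal $\Pi h$ is an average of copies of $h$, taken from the records and delayed by at most $j^{-2}$. Since $h$ is bounded, the piece brought in from before a record has norm $O(j^{-2})$. Also $\|h\|_{I_k}=O(j)$, so the factor $e^{\alpha/j^2}$ in (N1) costs $O(1/j)$. Using (13) and then (12), we find

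$$\|\Pi h\|_J\le\max_{k\in\mathcal R_n}\|h\|_{I_k}+o(1)\le\theta\max_{k\in\mathcal R_n}Y_k+\frac C\Lambda\hat Y_n+o(1). \tag{15}$$

Next, $(\Pi f-f)(s+\tau)$ is an average of $f(s'+\tau)-f(s+\tau)$, with $s'$ as in Lemma 2(c). We represent the difference of the $F_a$ terms by steps, and put the rest in the integrable part. By Lemma 2(c),

$$\|\Pi f-f\|_J\le2\Lambda\sup_{s'}V(s,s',\ell_j)+o(1).$$

By the same lemma and (12), the two stretches of motion satisfy

$$\int_{-\ell_j}^{\ell_j}|\Delta x|\le\frac C\omega\hat Y_n+o(1).$$

Since $\Lambda L/\omega=1/\Lambda$, we obtain

$$\|\Pi f-f\|_J\le\frac C\Lambda\hat Y_n+2\Lambda B_n+o(1). \tag{16}$$

Under Assumption 1 this holds with $B_n=B$. Under Assumption 2, with $W=\ell_j$, it also holds with

$$B_n=\sup_{J,\,s'}\Big[\beta\Big(\int_{s-\ell_j}^s|x_2|\Big)+\int|z_\rho(s)-z_\rho(s')|\,d\mu\Big]. \tag{17}$$

Let $\Gamma_j=4$ if $j+1$ is a power of two, and $\Gamma_j=1$ otherwise. Combining (10), (15), (16), (N2) and $Z_n\le CY_{n-1}/\Lambda$ gives

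$$Y_n\le\theta\,\Gamma_j\max_{k\in\mathcal R_n}Y_k+\frac C\Lambda\hat Y_n+C\Lambda B_n+o(1).$$

Fix $k_0$ with $4\theta^{k_0}\le\frac14$, and apply this inequality $k_0$ times, descending one level each time. For large $n$, at most one of the factors $\Gamma$ encountered equals 4. After increasing $\Lambda_0$ we arrive at

$$Y_n\le\frac12\max_{n^*\le k\le n}Y_k+C\Lambda\max_{n^*\le k\le n}B_k+o(1), \tag{18}$$

where $n^*\to\infty$ as $n\to\infty$.

*Step 3: proof of (ii).* With $B_k=B$, (18) shows that $(Y_n)$ is bounded. By (12), so is $(E_n)$. The block lengths tend to infinity, so for fixed $T$ and large $t$ the interval $[t,t+T]$ meets at most two blocks. Moreover $e_1-e\to0$ and $e_2-\dot e\to0$, by (6). Hence

$$\limsup_{t\to\infty}\int_t^{t+T}(|e_1|+|e_2|)\le2\sup_nE_n$$

for every $T$. Cutting the time axis into intervals of length $T$, and then letting $T\to\infty$, gives convergence in the mean.

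*Step 4: proof of (iii).* Let $\bar Y=\limsup Y_n$, which is finite by Step 3. We now use (17). By Lemma 2(d),

$$\int_{s-\ell_j}^s|x_2|\ge c_0\sqrt j-5\sup_kE_k\to\infty,$$

so the term with $\beta$ tends to zero.

For each $n$ choose $s,s'$ attaining the supremum in (17) up to $1/n$. Fix $\rho>0$. For $j\ge\rho$, some threshold $i/j$ recorded in the label is within $1/j$ of $\rho$. Equality of labels and Lemma 5 give

$$|S_\rho(s)-S_\rho(s')|\le3/j+O(j^{-2}).$$

By Lemma 5 again, and by (12),

$$\limsup_{n\to\infty}|z_\rho(s)-z_\rho(s')|\le4\limsup_{t\to\infty}|e(t)|\le C\bar Y/\omega .$$

These differences are dominated by $2\rho$, which is $\mu$-integrable. Fatou's lemma for upper limits yields $\limsup B_n\le CL\bar Y/\omega$. Inserting this in (18), we get

$$\bar Y\le\Big(\frac12+\frac C\Lambda\Big)\bar Y .$$

Hence $\bar Y=0$ for large $\Lambda_0$.

By (12), $X\to0$. Consequently $e_1$, $e_2$, $y$ and $\hat x_2-x_2=\nu-\dot e$ tend to zero. Finally, $\int_t^{t+1}|g|\le Y_n+Y_{n+1}$ for $t\in I_n$, and

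$$u-F-m\ddot r=g-y+m(\ddot{\bar r}-\ddot r).$$

This proves (iii). ∎

**Remark 1.** The perturbation (6) serves only to make the argument of $\beta$ diverge. One may take $\bar r=r$ in (i) and (ii). One may also do so in (iii) if $\beta=0$, as for (M1) and (M3), or if $\inf_t\int_t^{t+T_0}|\dot r|>0$ for some $T_0$.

## V. Limits of Finite-Gain Compensation

In this section $m=1$.

### A. Ordinary convergence is impossible under Assumption 1 alone

**Proposition 3.** There is a smooth reference, bounded with all its derivatives, with the following property. For every controller of finite gain, linear or not, there is a law with $Fx_2\ge0$ that satisfies Assumption 1 with $L=3$ and $B=2$, and for which the solution from $x(0)=0$ has $\limsup_{t\to\infty}|e_2(t)|>0$. The controller may know the entire reference.

*Proof.* Let $\phi(v)=\max\{v-1,0\}$. For measurable $\Theta:[0,\infty)\to[0,1]$ define

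$$F(t)=\phi(x_2(t))\int_0^t\Theta(a)\,n(t,a)\,da,\qquad n(t,a)=\phi(x_2(t-a))\exp\Big(-\int_{t-a}^t\phi(x_2)\Big),$$

with $n(t,a)=0$ for $a>t$. This describes junctions that are renewed by fast sliding, and whose strength $\Theta$ depends on their age $a$. We have

$$\int n(t,a)\,da=1-\exp\Big(-\int_0^t\phi(x_2)\Big)\le1,$$

so $|F|\le|x_2|$ and $Fx_2\ge0$.

To check (3), take $F_a=0$. Put $\phi_1(\tau)=\phi(x_2(t+\tau))$ and $D(\tau)=\int|n(t+\tau,a)-n(s+\tau,a)|\,da$. Junctions are born at the rate $\phi(x_2)$, and decay at the relative rate $\phi(x_2)$. Differentiating at fixed birth time gives

$$\dot D\le-\phi_1D+2|\Delta x_2| .$$

Also $|\Delta F|\le\phi_1D+|\Delta x_2|$ and $D(0)\le2$. Thus (3) holds with $L=3$ and $B=2$. The closed loop with a controller of finite gain $K$ has a unique global solution, by the Picard argument and linear growth.

Let $T_k=4^k$ and $r(t)=\sum_{k\ge1}r_0(t-T_k)$. Here $r_0$ is smooth, supported in $[0,1]$, and such that $\int\phi(\dot r_0)\ge2$. Set $\Theta=0$ on $[0,T_1+1]$, and $\Theta=\epsilon_k\in\{0,1\}$ on $(T_{k-1}+1,T_k+1]$ for $k\ge2$. The solution on $[0,T_k+1]$ depends only on $\epsilon_2,\dots,\epsilon_k$.

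Fix $c$ with $0<c<(1-e^{-1})^2/(2+4K)$. Given $\epsilon_2,\dots,\epsilon_{k-1}$, suppose that both values of $\epsilon_k$ give $|e_2|\le c$ on $[T_{k-1},T_k+1]$. The two solutions agree up to $T_{k-1}+1$. They then agree up to $T_k$, because $|x_2|<1$, and hence $F=0$, in between. On $[T_k,T_k+1]$ their positions and velocities differ by at most $2c$, and their inputs by at most $4Kc$. By (2), the integrals of their forces over this interval differ by at most $(2+4K)c$.

On the other hand, for $t\in[T_k,T_k+1]$, junctions born after $T_k$ have strength zero. All others were born by time $T_{k-1}+1$, so their age lies in $(T_{k-1}+1,T_k+1]$ and their strength is $\epsilon_k$. Therefore

$$\int_{T_k}^{T_k+1}F=\epsilon_k\Big(1-e^{-\int_0^{T_k}\phi(x_2)}\Big)\Big(1-e^{-\int_{T_k}^{T_k+1}\phi(x_2)}\Big).$$

Both integrals in the exponents are at least $2-c\ge1$. The two values thus differ by at least $(1-e^{-1})^2$, a contradiction.

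We can therefore choose each $\epsilon_k$ in turn so that $|e_2|>c$ somewhere in $[T_{k-1},T_k+1]$. ∎

### B. The memory cannot be finite dimensional

If the integral in (1) is generated by a linear system of order $M$, possibly time varying, its kernel has the form $\kappa(t,\tau)=\sum_{i=1}^Ma_i(t)b_i(\tau)$, with $b_i$ locally integrable. The following is an instance of the internal model principle; compare [17].

**Proposition 4.** Let $r=\sin t$ and $\bar r-r\to0$. A controller (1) with a bounded kernel of this form fails to give $(e_1,e_2)\to0$ for at least one of the laws

$$F_0=0,\qquad F_k=\frac{\tanh^{2k-1}(x_2)}{2k-1},\quad k=1,\dots,M+1 .$$

All of them satisfy Assumptions 1 and 2 with $L=1$.

*Proof.* The laws are 1-Lipschitz, so Lemma 1 applies. Suppose that all $M+2$ solutions converge, and index them by superscripts. Let $T\to\infty$ through multiples of $2\pi$. Uniformly on $[T,T+2\pi]$,

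$$u^k(t)=-\sum_ia_i(t)\int_0^Tb_ie^k+o(1).$$

Choose a unit vector $c(T)\in\mathbb R^{M+1}$ such that $\sum_kc_k\int_0^Tb_i(e^k-e^0)=0$ for all $i$. Then

$$\sum_kc_k(\dot x_2^k-\dot x_2^0)=-\sum_kc_kF_k(\cos t)+o(1).$$

The integral of the left side over any subinterval tends to zero. A limit point $c$ of $c(T)$ therefore satisfies $\sum_kc_kF_k(\cos t)\equiv0$. This contradicts the linear independence of the $F_k$ on $[-1,1]$. ∎

## VI. Concluding Remarks

For a system with one degree of freedom, bounds on the inertia and on the incremental gain of the friction suffice for global tracking by linear position feedback of finite gain. Convergence holds in the mean for all laws obeying the bound, and in the ordinary sense for LuGre, Dahl, Maxwell-slip and Lipschitz static friction. As far as asymptotic tracking is concerned, this answers both closing concerns of [1]: dynamic friction can be compensated without velocity, and one need not decide which of these models is right.

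The result establishes what is possible, and is not offered as a practical tuning. For an irregular reference the number of labels is enormous. We claim no convergence rate and report no simulations. Measurement noise and actuator dynamics have not been analyzed.

The result also does not contain that of [1]. Their observer needs no bound on $\theta_1,\theta_2$ and works for arbitrary inputs that keep the state bounded, whereas our speed estimate converges in closed loop. Our gains grow with the slope $\vartheta$, which is why set-valued Coulomb friction remains outside the theory.
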